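# Elementary Quantum Ridgelet Transform: Winning Lottery Ticket without Singular Value Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees in quantum machine learning often rest on general-purpose quantum linear algebra, which makes them laborious to check. Yamasaki, Subramanian, Hayakawa, and Sonoda (2023) showed that a quantum computer performs the $D$-dimensional discrete ridgelet transform in time linear in $D$, and thereby finds a sparse subnetwork of an exponentially wide neural network. Both their argument and its 2026 improvement use quantum singular value transformation (QSVT). We prove the entire result without it. The circuit for the transform follows from one Fourier inversion. The optimized distribution over neurons is sampled exactly by testing measurement outcomes for equality. The bounds on the subnetwork follow from a single inequality, which also shows that the raw measurement outcomes already form a winning ticket.

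## 1 Introduction

Quantum machine learning (QML) asks which learning tasks a quantum computer can accelerate. Provable runtime bounds in this field are commonly assembled from block encodings, QSVT (Gilyén et al., 2019), and variable-time amplitude amplification (Ambainis, 2012). These tools are very general. A proof that uses them, however, depends on long analyses done elsewhere, and it may not reveal which feature of the problem accounts for the bound.

We consider one such proof, concerning shallow neural networks. The **ridgelet transform** (Murata, 1996; Candès, 1998) maps a function $f$ of $D$ variables to weights with which the neurons $g(a^\top x-b)$ add up to $f$. Yamasaki et al. (2023) defined it over a prime field $\mathbb Z_P$, where there are $P^{D+1}$ neurons. Their main result is the **quantum ridgelet transform (QRT)**, of runtime $O(D\operatorname{polylog}P)$ (their Theorem 3.1), together with its application. The application samples neurons from a distribution favoring large weights (Theorem 4.1) and shows that a few samples approximate the full network (Theorem 4.2). Such a subnetwork is called a winning ticket, after Frankle and Carbin (2019).

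Most of the difficulty lies in the sampling theorem, whose original proof nests one QSVT inside another. The simplest earlier proof we know is that of Isogai et al. (2026a), who replace the inner QSVT by a reweighting of the data and keep the outer one. They also give a classical sampler. Its cost per sample is quadratic in the number of examples, so it does not yield the polylogarithmic dependence in the theorem.

We reprove all three theorems, keeping their numbers.

1. (Secs. 2 and 3) We read the QRT circuit off a one-line formula for the columns of the transform. The same formula gives exact reconstruction.
2. (Sec. 4.2) We replace the remaining QSVT by a classical loop over measurement outcomes, which samples exactly. The original theorem also prepares a coherent version of the distribution. We obtain that state from the binomial series and ordinary amplitude amplification.
3. (Sec. 4.3) We derive the winning-ticket bounds from one inequality. We also show that the sampler can be omitted, which improves the total runtime.

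**Contribution in relation to earlier work.** Our column formula is the dual form of the Fourier slice theorem used by Yamasaki et al. (2023) and Sonoda et al. (2024), and our QRT circuit is a rearrangement of the original one. Fourier transforms and reversible multiplication were combined earlier in the quantum Radon transform of Ma et al. (2022). The reweighting (5) is due to Isogai et al. (2026a).

Our loop is an instance of the two-coin algorithm, or Bernoulli race (Gonçalves et al., 2017; Dughmi et al., 2017). The coherent construction uses a linear combination of unitaries, as in Childs et al. (2017), and a Grover operator controlled by a basis index, as in Guo et al. (2021). Thresholding coefficients with power-law decay is classical (Donoho, 1993), and Isogai et al. (2026b) collect heavy coordinates by sampling in a related problem. Our contribution is to show that these elementary devices suffice for the whole result. No theorem of the 2023 or 2026 papers is assumed.

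## 2 Discrete Ridgelet Transform

### 2.1 Factorization of Discrete Ridgelet Transform

We work under these conventions.

- $P$ is prime and $\omega=e^{2\pi i/P}$. The variables $x,a$ range over $\mathbb Z_P^D$, and $b,v$ over $\mathbb Z_P$. Arithmetic on them is modulo $P$.
- The Fourier matrix is $F=P^{-1/2}\sum_{v,b}\omega^{-vb}|v\rangle\langle b|$, and we write $\tilde r=Fr$.
- The activation function $g:\mathbb Z_P\to\mathbb R$ satisfies $\sum_b g(b)=0$ and $\|g\|_2=1$.
- The ridgelet function $r:\mathbb Z_P\to\mathbb R$ satisfies $\|r\|_2=1$ and $C_{g,r}:=\sum_b g(b)r(b)\ne0$.

The **discrete ridgelet transform** is the matrix

$$R_r=P^{-D/2}\sum_{x,a,b}r(a^\top x-b)\,|a,b\rangle\langle x|, \tag{1}$$

and the **discretized neural network** with weights $w$ is the function $R_g^\top w$. After a Fourier transform, the column of $R_r$ indexed by $x$ is supported on the line through the origin and $(x,1)$. Appendix A contains the calculation.

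**Theorem 2.1 (Columns of discrete ridgelet transform).** *For every $r$ and $x$,*

$$R_r|x\rangle=\big((F^\dagger)^{\otimes D}\otimes F\big)\sum_v\tilde r(v)\,|vx,v\rangle. \tag{2}$$

### 2.2 Exact Representation and Isometry

Two of these lines meet only at the origin. This gives the next theorem, as Appendix B shows.

**Theorem 2.2 (Exact representation and isometry).** *We have $R_g^\top R_r=C_{g,r}I$. Moreover, $R_r$ is an isometry if and only if $\sum_b r(b)=0$.*

## 3 Quantum Ridgelet Transform

QRT must send an unknown state $|\psi\rangle$ to $R_r|\psi\rangle$. We store each element of $\mathbb Z_P$ in $\lceil\log_2P\rceil$ qubits and count arbitrary one- and two-qubit gates. In this model $F$ has an exact circuit of size $\operatorname{polylog}P$ (Mosca and Zalka, 2004), a fact that the original proof also uses. We need two conditions on $r$.

- The state $|r\rangle=\sum_b r(b)|b\rangle$ has a preparation circuit of size $\operatorname{polylog}P$, as Yamasaki et al. assume.
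- $\sum_b r(b)=0$. Yamasaki et al. use this implicitly when their Algorithm 1 drops the term $v=0$. It is automatic for $r=g$. It loses no generality, since otherwise $R_r$ is not an isometry and no circuit implements it.

Reading (2) from right to left gives the algorithm.

> **Algorithm 1: Quantum ridgelet transform.**
>
> 1. Append to $|\psi\rangle$ a register in the state $F|r\rangle$.
> 2. Multiply: $|x,v\rangle\mapsto|vx,v\rangle$ for $v\neq0$.
> 3. Apply $(F^\dagger)^{\otimes D}\otimes F$.

**Theorem 3.1 (Runtime of QRT).** *Algorithm 1 maps every $|\psi\rangle$ exactly to $R_r|\psi\rangle$ in runtime $O(D\operatorname{polylog}P)$.*

Appendix C counts the gates.

## 4 Application to Lottery Ticket Hypothesis

### 4.1 Setting for Winning Ticket

From now on $r=g$ and $R=R_g$. We are given $M$ examples $(x_i,f(x_i))\in\mathbb Z_P^D\times\mathbb R$. Let $\hat p$ be the empirical distribution of the $x_i$, and put $\|\phi\|_{\hat p}^2=\sum_x\hat p(x)\phi(x)^2$.

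A node is a pair $z=(a,b)$. A real vector $c$ indexed by nodes defines the network

$$f_c(x)=\sum_{a,b}c(a,b)\,g(a^\top x-b),\qquad\text{that is,}\qquad f_c=P^{D/2}R^\top c.$$

For $\lambda>0$, the network to be pruned is $f_u$, where $u$ is the unique minimizer of

$$J(c)=\|f-f_c\|_{\hat p}^2+\lambda\|c\|_2^2. \tag{3}$$

In the notation of Yamasaki et al., $u=P^{-D/2}w_\lambda^*$ and $f_u=\mathcal S[w_\lambda^*]$. Put $\gamma=\|u\|_2^2$. We assume $\gamma>0$, since otherwise the empty network is exact.

The notation $\widetilde O$ suppresses polylogarithmic factors, including those in $P$, $M$, and the accuracy parameters. We use the same memory model as Yamasaki et al. (2023) and Isogai et al. (2026a).

- A nonzero real vector supported on the examples can be stored in a binary tree of partial sums of squares, with one-time preprocessing $\widetilde O(MD)$. Given quantum random access to the tree, a unitary circuit prepares the normalized vector in runtime $\widetilde O(D)$ (Kerenidis and Prakash, 2017). Memory queries are charged by their circuit depth, and stored numbers are treated as exact.

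### 4.2 Algorithm for Sampling from Optimized Distribution

For $\Delta>0$, the **optimized distribution** and its coherent version are

$$p^*(z)=\frac1Z\,\frac{u(z)^2}{u(z)^2+\Delta},\qquad |p^*\rangle=\frac1{\sqrt Z}\sum_z\frac{u(z)}{\sqrt{u(z)^2+\Delta}}\,|z\rangle, \tag{4}$$

where $Z$ is the normalizing constant. As Isogai et al. (2026a) observed, the regression has the explicit solution

$$u=P^{-D/2}Rh,\qquad h(x)=\frac{\hat p(x)f(x)}{\hat p(x)+\mu},\qquad \mu=\lambda P^{-D}. \tag{5}$$

We verify this in Appendix D.1. Like them, we store $h$ in the tree. Appendix D.4 treats the case in which only the trees of the 2023 paper are available.

By (5), loading $h$ and running QRT once prepares $|u\rangle=\gamma^{-1/2}\sum_z u(z)|z\rangle$ in runtime $\widetilde O(D)$. A **draw** means preparing this state and measuring it. Write

$$q(z)=u(z)^2/\gamma,\qquad \eta=\Delta/\gamma.$$

A draw has distribution $q$, while $p^*\propto q/(q+\eta)$. We should therefore accept a drawn node $z$ with probability $\eta/(q(z)+\eta)$. This does not require knowing $q(z)$, because it is the probability that a suitable coin comes up heads before $z$ is drawn again.

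> **Algorithm 2: Exact sampling from $p^*$.**
>
> 1. Draw $z$.
> 2. With probability $\eta/(1+\eta)$, return $z$.
> 3. Draw $z'$. If $z'=z$, replace $z$ by a further, independent draw. Go to Step 2.

**Theorem 4.1 (Runtime of sampling from optimized distribution).** *Let $\lambda,\Delta>0$.*

*(a) Algorithm 2 returns an exact sample from $p^*$ after at most $1+2\gamma/\Delta$ draws in expectation.*

*(b) For any $\xi\in(0,1)$, a quantum algorithm prepares $|p^*\rangle$, up to a phase, to error $\xi$ in norm.*

*Both algorithms have expected runtime $\widetilde O(D(1+\gamma/\Delta))$. The bound holds in the worst case if we allow failure probability $\xi$.*

The proof is in Appendix D. The theorem contains the original bound $\widetilde O(D\gamma/(\lambda\Delta))$, in whose derivation $1/\lambda$ and $\gamma/\Delta$ stand for $1+1/\lambda$ and $1+\gamma/\Delta$. It also matches the improved bound of Isogai et al. (2026a, Theorem 3), whose sampler is approximate. Part (b) is not used in what follows.

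### 4.3 Algorithm for Finding Winning Ticket and Its Analysis

We keep the decay hypothesis of Yamasaki et al.

- There are constants $\alpha,\beta>0$, independent of $D$, such that the $j$th largest of the numbers $|u(z)|$ is at most $\alpha j^{-1-\beta}$ for every $j$.

Given a set $W$ of nodes, the **trained subnetwork** $\hat f$ is obtained by minimizing (3) over vectors supported on $W$. This is a classical convex problem in $|W|$ variables. As in the original runtime bound, we count the cost of choosing $W$. Implied constants may depend on $\alpha$ and $\beta$.

**Theorem 4.2 (Bounds for winning ticket).** *For $\epsilon,\delta\in(0,1/2]$, there are*

$$\Delta=\Theta\big(\epsilon^{1+1/\beta}\big),\qquad N=O\Big(\epsilon^{-1/(2\beta)}\log\frac1{\epsilon\delta}\Big),\qquad T=O\Big(\epsilon^{-1-1/\beta}\log\frac1{\epsilon\delta}\Big)$$

*such that each of the following holds with probability greater than $1-\delta$.*

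*(a) If $W$ is the set of outcomes of $N$ independent samples from $p^*$, then $|W|\le N$ and $\|\hat f-f_u\|_{\hat p}^2\le(1+\lambda)\epsilon$.*

*(b) If $W$ is the set of outcomes of $T$ draws, then $|W|=O(N)$ and the same error bound holds.*

Appendix E proves both parts. For the intended choice $\lambda=\operatorname{poly}(\epsilon)$ the error is $O(\epsilon)$, so (a) is the original theorem. Part (b) needs no sampling theorem. It finds a ticket of the same order of size in runtime

$$\widetilde O\big(D\,\epsilon^{-1-1/\beta}\big),$$

whereas Yamasaki et al. state $\widetilde O(D\lambda^{-1}\epsilon^{-1-2/\beta})$.

### 4.4 Advantage of Elementary Proof

The table lists what each step relies on.

| Step | Yamasaki et al. (2023) | Isogai et al. (2026a) | This paper |
|---|---|---|---|
| QRT | Slice theorem and change of variables | Taken from 2023 | One Fourier inversion |
| Regression | QSVT with variable-time amplification | Reweighting | Same reweighting |
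| Sampling | Block-encoded density operator and a second QSVT with variable-time amplification | Second QSVT retained | Classical equality tests |
| Coherent state | As for sampling | As for sampling | Binomial series and ordinary amplification |
| Winning ticket | Sampler and separate tail estimates | Taken from 2023 | One inequality, with the sampler optional |

The original proof for QRT was already short, and the saving in the first row is modest. The main saving is in the last three rows, which no longer depend on QSVT or variable-time amplification. The inequality in the last row also covers nodes of early rank whose weight is below the threshold. The tail sums in Appendix E of the 2023 paper omit these nodes.

## 5 Conclusion

The linear runtime of QRT and its application to winning tickets have elementary proofs. To select the subnetwork, the quantum computer only has to load one vector, perform modular multiplications and Fourier transforms, and measure. Everything after the measurement is classical. Algorithm 2 uses no property of the ridgelet transform, so it applies to any model whose weights can be prepared as a quantum state.

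## Appendices

Appendices A to E prove Theorems 2.1, 2.2, 3.1, 4.1, and 4.2, in that order.

## A Proof on Columns of Discrete Ridgelet Transform

*Proof of Theorem 2.1.* Substituting $r(y)=P^{-1/2}\sum_v\tilde r(v)\omega^{vy}$ into (1) gives

$$R_r|x\rangle=\sum_v\tilde r(v)\Big(P^{-D/2}\sum_a\omega^{a^\top(vx)}|a\rangle\Big)\otimes\Big(P^{-1/2}\sum_b\omega^{-bv}|b\rangle\Big).$$

The two factors are $(F^\dagger)^{\otimes D}|vx\rangle$ and $F|v\rangle$. ∎

## B Proof on Exact Representation and Isometry

*Proof of Theorem 2.2.* For any real $g$ and $r$, equation (2) and the unitarity of $F$ give

$$\langle x|R_g^\top R_r|x'\rangle=\sum_{v:\,vx=vx'}\overline{\tilde g(v)}\,\tilde r(v).$$

For $x=x'$ this is $\sum_b g(b)r(b)$, by Parseval's identity. For $x\ne x'$ only $v=0$ contributes, because $P$ is prime, and the value is $P^{-1}\big(\sum_b g(b)\big)\big(\sum_b r(b)\big)$. This proves the first claim. Replacing $g$ by $r$ proves the second. ∎

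## C Proof on Runtime of QRT

*Proof of Theorem 3.1.* Since $\tilde r(0)=0$, Steps 1 and 2 map $|x\rangle$ to $\sum_v\tilde r(v)|vx,v\rangle$. Step 3 then gives $R_r|x\rangle$ by (2), and linearity extends this to $|\psi\rangle$.

Step 2 is the usual in-place multiplication (Shor, 1997), done one coordinate at a time. Add $vx_i$ to a zero register $y$, subtract $v^{P-2}y=x_i$ from the register holding $x_i$, and swap the two registers. This takes $\operatorname{polylog}P$ reversible gates and leaves all work qubits at zero.

The algorithm thus consists of one preparation of $|r\rangle$, $D$ multiplications, and $D+2$ Fourier transforms, each of cost $\operatorname{polylog}P$. ∎

## D Proof on Runtime of Sampling from Optimized Distribution

### D.1 Solution of Regression

Let $\hat P=\operatorname{diag}(\hat p)$. The minimizer of (3) is the unique solution of

$$(P^DR\hat PR^\top+\lambda I)\,u=P^{D/2}R\hat Pf.$$

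Since $R^\top R=I$, substituting $u=P^{-D/2}Rh$ turns the left side into $P^{D/2}R(\hat P+\mu I)h$, which equals the right side. This proves (5). It also gives $\gamma=P^{-D}\|h\|_2^2$, so $\eta$ is known after preprocessing.

### D.2 Exact Sampling

*Proof of Theorem 4.1(a).* Put $t=1/(1+\eta)$. While the algorithm holds a candidate $z$, each round returns it with probability $t\eta$ and discards it with probability $tq(z)$. The candidate is therefore eventually returned with probability $\eta/(\eta+q(z))$. Successive candidates are independent draws from $q$, so the output has distribution proportional to $q\eta/(\eta+q)$. This is $p^*$.

The number $K$ of executions of Step 3 depends only on the coin in Step 2, and $\Pr[K\ge k]=t^k$. Hence $\mathbb EK=1/\eta$, and there are at most $1+2K$ draws. Stopping after $\lceil(1+1/\eta)\ln(1/\xi)\rceil$ rounds affects the output with probability at most $\xi$. ∎

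### D.3 Coherent Preparation

We use amplitude amplification in the following form (Brassard et al., 2002, Theorem 3, measuring only the flag). Suppose a unitary circuit produces a state whose flagged component is $\phi\neq0$. Then $\phi/\|\phi\|$ can be obtained, up to a phase, with an expected $O(1/\|\phi\|)$ uses of the circuit and its inverse.

*Proof of Theorem 4.1(b).* Put $s=\sqrt{\eta/(1+\eta)}$ and $\rho=(1-s)/(1+s)$. Then $(1-\rho)^2=4\rho\eta$ and $\rho\le e^{-2s}$. The binomial series

$$A(\theta)=\sqrt{\frac{1-\rho}{1-\rho e^{2i\theta}}}=\sum_{k\ge0}\kappa_ke^{2ik\theta},\qquad \kappa_k=\sqrt{1-\rho}\,\binom{2k}{k}\Big(\frac\rho4\Big)^k,$$

has positive coefficients with sum $1$. Because $|1-\rho e^{2i\theta}|^2=(1-\rho)^2+4\rho\sin^2\theta$,

$$|A(\theta)|^2=\sqrt{\frac{\eta}{\eta+\sin^2\theta}}. \tag{6}$$

Let $L=\lceil(2s)^{-1}\ln(8/(s\xi))\rceil$. Let $\kappa'$ be the distribution $\kappa$ conditioned on $k<L$, and let $A'$ be the corresponding sum. Since $\kappa_{k+1}\le\rho\kappa_k$, the discarded mass is at most $\rho^L$. Thus $|A'-A|\le2\rho^L$. As $|A|,|A'|\le1$, it follows that

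$$\big||A'|^2-|A|^2\big|\le4\rho^L\le s\xi/2. \tag{7}$$

On two node registers, let $G$ flip the sign when the registers are equal and then apply $2|u\rangle\langle u|-I$ to the second. This costs $\widetilde O(D)$, using the circuit for $|u\rangle$ and its inverse. When the first register holds $z$, the second undergoes

$$G_z=(2|u\rangle\langle u|-I)(I-2|z\rangle\langle z|).$$

On a real plane containing $|u\rangle$ and $|z\rangle$, this product of reflections is a rotation by $2\theta_z$, where $\sin^2\theta_z=q(z)$. Hence $\langle u|G_z^j|u\rangle=\cos2j\theta_z$ for every integer $j$.

Now prepare

$$|u\rangle|u\rangle\sum_{k,l<L}\sqrt{\kappa'_k\kappa'_l}\,|k,l\rangle$$

and apply $G^{k-l}$, controlled by $k$ and $l$. Undo the preparation of every register but the first, and flag the outcome in which those registers and their work qubits are all zero. This costs $\widetilde O(DL)$, including $\widetilde O(L)$ gates to prepare each of the $k$ and $l$ registers. The flagged component is

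$$\phi=\sum_z\langle z|u\rangle\sum_{k,l}\kappa'_k\kappa'_l\cos\big(2(k-l)\theta_z\big)\,|z\rangle=\sum_z\langle z|u\rangle\,|A'(\theta_z)|^2\,|z\rangle.$$

By (6) and (7), $\phi$ is within $s\xi/2$ of $\sqrt{\eta Z}\,|p^*\rangle$. Also

$$\eta Z=\sum_z\frac{\eta\,q(z)}{\eta+q(z)}\ge\frac{\eta}{\eta+1}=s^2.$$

Therefore $\|\phi\|\ge s/2$, and $\phi/\|\phi\|$ is within $\xi$ of $|p^*\rangle$. Amplitude amplification produces this state in expected runtime $\widetilde O(DL/s)=\widetilde O(D(1+\gamma/\Delta))$.

For the worst-case bound, make $\lceil\log_2(1/\xi)\rceil$ attempts, each stopped at twice the bound on the expected runtime. ∎

### D.4 Use of Original Data Structure

The trees of Yamasaki et al. prepare the state proportional to $\hat pf$ and record how many examples equal each $x$. They suffice for our algorithms at an extra factor $\widetilde O(1+1/\mu)$, provided $\eta$ is given, as it is in their algorithm.

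Prepare that state and read $\hat p(x)$ from the tree. Rotate a flag qubit to amplitude $\mu/(\hat p(x)+\mu)$, and undo the reading. This costs $\widetilde O(D)$. The flagged component is proportional to $h$ and has norm at least $\nu=\mu/(1+\mu)$.

Given such a lower bound $\nu$, fixed-point amplitude amplification (Yoder et al., 2014) prepares the normalized component unitarily, up to a phase and an error $\xi'$, with $O(\nu^{-1}\log(2/\xi'))$ calls. We use this circuit to load $h$. The errors of separate calls add, so taking $\xi'$ polynomially small in $s$ and $\xi$ gives total error $O(\xi)$ in Appendices D.2 and D.3 at logarithmic cost.

The calculation in their Appendix D has $\mu=\lambda$, and for that value we recover their bound from their data structure. The objective (3) gives $\mu=\lambda P^{-D}$, the value used by Isogai et al. (2026a). Storing $h$ handles either value with no extra factor.

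## E Proof on Bounds for Winning Ticket

*Proof of Theorem 4.2.* Set

$$n=\Big\lceil\Big(\frac{\alpha(1+1/\beta)}{\sqrt\epsilon}\Big)^{1/\beta}\Big\rceil,\qquad m=\Big(1+\frac1\beta\Big)n,\qquad \tau=\alpha n^{-1-\beta},\qquad \Delta=\tau^2.$$

Then $m=\Theta(\epsilon^{-1/(2\beta)})$ and $\Delta=\Theta(\epsilon^{1+1/\beta})$. The decay hypothesis gives

$$\sum_z\min\{|u(z)|,\tau\}\le n\tau+\int_n^\infty\alpha y^{-1-\beta}\,dy=m\tau\le\sqrt\epsilon. \tag{8}$$

Call $z$ *heavy* if $|u(z)|\ge\tau$, and *light* otherwise. By (8), there are at most $m$ heavy nodes, and the light nodes have total absolute weight at most $m\tau\le\sqrt\epsilon$. Since $u^2/(u^2+\tau^2)\le\min\{|u|/\tau,1\}$, inequality (8) also gives $Z\le m$.

Suppose that $W$ contains every heavy node. Because $J$ is quadratic with minimizer $u$, every $c$ satisfies

$$J(c)-J(u)=\|f_c-f_u\|_{\hat p}^2+\lambda\|c-u\|_2^2. \tag{9}$$

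If $c$ is the restriction of $u$ to $W$, then $\|c-u\|_1\le\sqrt\epsilon$. As $|g|\le1$, the right side of (9) is then at most $(1+\lambda)\epsilon$. The trained weights have no larger value of $J$, so (9) yields $\|\hat f-f_u\|_{\hat p}^2\le(1+\lambda)\epsilon$. It remains to collect the heavy nodes.

(a) Take $N=\lceil2m\ln(m/\delta)\rceil$. Each heavy node has $p^*(z)\ge1/(2m)$, so some heavy node is missed with probability at most $m(1-1/(2m))^N<\delta$.

(b) Take $\ell=\ln(2m/\delta)$ and $T=\lceil\ell/\eta\rceil$. This has the stated order because $\gamma\le\|u\|_1^2\le\alpha^2(1+1/\beta)^2$. Each heavy node has $q(z)\ge\eta$, so some heavy node is missed with probability at most $me^{-\ell}=\delta/2$.

A draw is light with probability at most $\min\{1,\tau\cdot m\tau/\gamma\}=\min\{1,m\eta\}$. The number $X$ of light draws is therefore binomial with mean at most $m\ell+1$, and

$$\mathbb Ee^X\le e^{(e-1)\mathbb EX}<e^{2m\ell+2}.$$

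Markov's inequality gives $\Pr[X\ge2m\ell+2+\ell]<e^{-\ell}\le\delta/2$. With probability greater than $1-\delta$, the set $W$ thus contains every heavy node and has size at most $m+X=O(m\ell)=O(N)$. ∎
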